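\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\def\mcb{{\mathcal B}}
\def\mcd{{\mathcal D}}
\def\mce{{\mathcal E}}
\def\mck{{\mathcal K}}
\def\mbr{{\mathbb R}}
\def\mbc{{\mathbb C}}
\def\eps{\epsilon}
\def\La{\Lambda}
\def\ha{\tfrac12}
\def\re{\operatorname{Re}}
\def\im{\operatorname{Im}}
\def\dist{\operatorname{dist}}

\begin{document}
\title[Sharp stability beyond the visible cone]{Sharp stability beyond the visible cone in limited angle tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wang and Zhong showed that, for images obeying an a priori condition with parameter $N$, limited angle data control the Fourier transform in a cone that exceeds the visible one by an angle $\eps$ of order $N^{-4}$. We prove an explicit estimate for every $N$ and every $\eps$, up to the whole Fourier plane. We also find the first two terms in the asymptotics of the logarithm of the best constant. In particular, the largest angle that can be gained with a fixed constant has exact order $N^{-2}$.
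\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec-intro}
Let $\mcb$ be the unit disk in $\mbr^2$, and write $v=v(\theta)=(\cos\theta,\sin\theta)$ and $v^\perp=(-\sin\theta,\cos\theta)$. Fix $\delta\in(0,\pi/2)$. The limited angle data of $f\in L^2(\mcb)$ are the line integrals
\[
R_\delta f(p,\theta)=\int_\mbr f(pv+sv^\perp)\,ds,\qquad p\in\mbr,\ |\theta|\le\delta .
\]
They give $\hat f(\xi)=\int e^{-ix\cdot\xi}f(x)\,dx$ on the visible double cone $\mck_\delta=\{\tau v(\theta):\tau\in\mbr,\ |\theta|\le\delta\}$. Let $\chi_\delta(D)$ be the Fourier projection onto $\mck_\delta$. We use the norms $\|f\|_{H^s}^2=(2\pi)^{-2}\int(1+|\xi|^2)^s|\hat f|^2d\xi$ and measure the data in $L^2(dp\,d\theta/2\pi)$, so that
\begin{equation}\label{eq-slice}
\|R_\delta f\|_{L^2}^2=(2\pi)^{-2}\int_{\mck_\delta}|\xi|^{-1}|\hat f(\xi)|^2d\xi\ \ge\ \|\chi_\delta(D)f\|_{H^{-1/2}}^2 .
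\end{equation}

Singularities with directions outside $\mck_\delta$ are invisible in the data \cite{Qui}, yet trained networks often reconstruct them \cite{BKL}. To account for this, Wang and Zhong \cite{WZ} introduced the classes
\[
\mcd_{N,\eps}=\{f\in L^2(\mcb):\ \|f\|_{L^2}\le N\|\chi_{\delta+\eps}(D)f\|_{H^{-1/2}}\}.
\]
For $0<\eps\le\pi/2-\delta$, let $\La(N,\eps)\geq 0$ be the best constant in
\begin{equation}\label{eq-best}
\|\chi_{\delta+\eps}(D)f\|_{H^{-1/2}}\le\La(N,\eps)\,\|R_\delta f\|_{L^2},\qquad f\in\mcd_{N,\eps}.
\end{equation}
Their main result \cite[Theorem 3.2]{WZ} is that $\La(N,\eps)\le2$ for small $\eps$, and its proof requires $\eps<(256\pi N^4)^{-1}$. It leaves open how far the cone can really be enlarged, and how the constant grows after that point.

The recovery of all of $f$ has been studied extensively. Davison \cite{Dav} and Louis \cite{Lou} related the singular values of $R_\delta$, in a weighted data space, to Slepian's discrete prolate eigenvalues \cite{Sle}; see \cite{HH} for statistical consequences. At polynomial degree $n$ the smallest singular value is $\tan^n(\delta/2)$ up to powers of $n$. Caro, Dos Santos Ferreira and Ruiz \cite{CDR} proved logarithmic stability for restricted data, and Koch, R\"uland and Salo \cite{KRS} showed that a logarithmic modulus is unavoidable. Recently Cholaquidis \cite{Cho} found the optimal power of the logarithm in the Wasserstein distance. Estimates of this type lead at best to a bound $e^{CN^2}$ in \eqref{eq-best}, with an exponent that does not improve when only a narrow invisible sector is sought. For truncated transforms in one dimension, constants that are exponential in a ratio of Sobolev norms appear in \cite{APS,LS}.

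The purpose of this paper is to determine how $\La$ depends on both parameters. Throughout we put $\beta=\delta+\eps$ and
\begin{equation}\label{eq-gamma}
\gamma=\int_\delta^{\beta}\sqrt{\frac{\sin^2\beta-\sin^2\theta}{\sin^2\theta-\sin^2\delta}}\;d\theta .
\end{equation}
Then $\gamma=\frac\pi2\eps+O(\eps^2)$ as $\eps\to0$, and $\gamma=\log\cot(\delta/2)$ when $\beta=\pi/2$. In Theorem \ref{thm-main} we show, with no smallness assumption, that
\[
\La(N,\eps)^2\le1+\frac{e^{2\gamma N^2}-1}{\cos\beta},\qquad \beta<\pi/2 .
\]
The exponent $\gamma$ is optimal for every $\eps$. More precisely, Theorem \ref{thm-asym} gives
\[
\log\La(N,\eps)=\gamma N^2-(1+o(1))\,\kappa\,N^{2/3}\big(\log(\eps N^2)\big)^{2/3}\qquad\text{as }\eps N^2\to\infty,
\]
with an explicit $\kappa$ of order $\eps^{1/3}$. This formula is uniform as $\eps\to0$. It follows that the constant $2$ of \cite{WZ} is valid up to an angle of order $N^{-2}$ and no further (Corollary \ref{cor-angle}). For $\beta=\pi/2$ we also have an explicit bound, and the second term loses its logarithm (Theorem \ref{thm-full}).

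Section \ref{sec-mom} reduces the problem to nonnegative polynomials. Section \ref{sec-stab} contains the explicit estimates, Section \ref{sec-opt} treats the best constant, and Section \ref{sec-con} concludes.

%%%%%%%%%%%%%%%%%%%
\section{The Legendre moments}\label{sec-mom}
By the classical consistency conditions \cite{Nat}, the moments of the data in $p$ are trigonometric polynomials in $\theta$. We use Legendre moments, because they diagonalize the unweighted norm in \eqref{eq-best}. We first need to compare the degree of a moment with frequency.

Let $L_n$ be the Legendre polynomials, normalized in $L^2(-1,1)$. Let $j_\nu$ be the first positive zero of the Bessel function $J_\nu$. It increases with $\nu$, and by \cite[\S10.21]{NIST},
\begin{equation}\label{eq-bessel}
j_\nu=\nu+c_0\nu^{1/3}+O(\nu^{-1/3}),\qquad c_0=1.85575\ldots
\end{equation}
Put $\mce(g)=\frac1{2\pi}\int_\mbr|\tau||\hat g(\tau)|^2d\tau$. Part (2) of the next lemma is needed only for Theorem \ref{thm-full}. It is in the spirit of Logan \cite{Log}, and rests on a weighted Paley--Wiener embedding of the kind studied in \cite{Car}.

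\begin{lemma}\label{lem-leg}
Let $g\in H^{1/2}(\mbr)$ be supported in $[-1,1]$, and let $g_n=\int gL_n$.
\begin{enumerate}
\item We have $\sum_{n\ge0}(n+\ha)|g_n|^2\le\mce(g)$.
\item If $n\ge2$ and $g_0=\dots=g_{n-1}=0$, then $j_{n-3/2}\|g\|_{L^2}^2\le\mce(g)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) By density we may take $g\in C_c^\infty(-1,1)$, and we may take it real. Write $g(\cos\varphi)=\sum_{k\ge1}u_k\sin k\varphi$ and set
\[
G(\varphi,y)=\sum_{k\ge1}u_ke^{-ky}\sin k\varphi,\qquad 0<\varphi<\pi,\ y>0 .
\]
This is the Poisson extension of $g$ evaluated at $\cos(\varphi-iy)$. Conformal invariance of the Dirichlet integral gives $\mce(g)=\iint|\nabla G|^2\,d\varphi\,dy$.

Let $g_n(y)=\int_0^\pi G(\varphi,y)L_n(\cos\varphi)\sin\varphi\,d\varphi$. Legendre's equation and Bessel's inequality give $\int_0^\pi G_\varphi^2\sin\varphi\,d\varphi\ge\sum n(n+1)g_n(y)^2$. Hence
\[
\iint\big(|\nabla G|^2+\tfrac14G^2\big)\sin\varphi
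\ge\sum_n\int_0^\infty\big(g_n'(y)^2+(n+\ha)^2g_n(y)^2\big)dy
\ge\sum_n(n+\ha)g_n(0)^2 .
\]
Since $1-\sin\varphi\ge\ha\cos^2\varphi$, it remains to prove $\iint\cos^2\varphi\,|\nabla G|^2\ge\ha\iint G^2$. We have $|\nabla G|=|\sum ku_ke^{k(i\varphi-y)}|$. After computing both integrals and dividing by $\pi/4$, the claim reads
\begin{equation}\label{eq-hardy}
\sum_{k\ge1}ku_k^2+\sum_{k\ge1}\frac{k(k+2)}{k+1}u_ku_{k+2}\ \ge\ \sum_{k\ge1}\frac{u_k^2}{2k}.
\end{equation}
Because $k(k+2)^3\le(k+1)^3(k+3)$,
\[
\frac{k(k+2)}{k+1}|u_ku_{k+2}|\le\frac k2u_k^2+\frac12\Big(k+2-\frac1{k+2}\Big)u_{k+2}^2 .
\]
Summing over $k$ proves \eqref{eq-hardy}.

(2) The even and odd parts of $g$ are orthogonal for both quadratic forms, so we treat them separately. Then $\hat g(\tau)=\tau^kF(\tau)$ with $k\in\{n,n+1\}$ and $F$ even and entire. By the Paley--Wiener theorem, $F(|\xi|)$ is the Fourier transform of a function in $H^1(\mbr^{2k-1})$ supported in the closed unit ball. The first Dirichlet eigenvalue of this ball is $j_{k-3/2}^2$. With $V_s=\int|\tau|^s|\hat g|^2d\tau$, we get $V_0\ge j_{n-3/2}^2V_{-2}$. H\"older's inequality $V_0^3\le V_1^2V_{-2}$ now gives $V_1\ge j_{n-3/2}V_0$.
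\end{proof}

For a polynomial $T$ that is nonnegative on $[0,1]$, define its three masses
\[
a=\int_0^\delta T(\sin^2\theta)\,d\theta,\qquad
b=\int_0^\beta T(\sin^2\theta)\,d\theta,\qquad
m=\int_0^{\pi/2}T(\sin^2\theta)\,d\theta .
\]
Given $f\in L^2(\mcb)$, let $g^\theta=R_{\pi/2}f(\cdot,\theta)$ be its full data, and put
\[
Q_n(\theta)=\int g^\theta L_n\,dp=\int_\mcb f(x)L_n(x\cdot v(\theta))\,dx .
\]
The last integral is a trigonometric polynomial of degree at most $n$, and $Q_n(\theta+\pi)=(-1)^nQ_n(\theta)$. Therefore
\[
T_n(\sin^2\theta)=\frac1{2\pi}\big(|Q_n(\theta)|^2+|Q_n(-\theta)|^2\big)
\]
defines a polynomial $T_n$ of degree at most $n$, nonnegative on $[0,1]$. Let $a_n,b_n,m_n$ be its masses, and $a_*,b_*,m_*$ their sums over $n$. By Parseval's identity,
\[
a_*=\|R_\delta f\|_{L^2}^2,\qquad b_*=\|R_\beta f\|_{L^2}^2,\qquad m_*=\|R_{\pi/2}f\|_{L^2}^2 .
\]
Lemma \ref{lem-leg}(1) and the Fourier slice theorem give
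\begin{equation}\label{eq-mom}
\sum_n(n+\ha)m_n\le\int_{-\pi/2}^{\pi/2}\mce(g^\theta)\,\frac{d\theta}{2\pi}=\|f\|_{L^2}^2 .
\end{equation}
By \eqref{eq-slice}, $\|\chi_\beta(D)f\|_{H^{-1/2}}^2\le b_*$. So, to bound $\La^2$ from above, it suffices to bound $b_*/a_*$ for $f\ne0$ under the condition
\begin{equation}\label{eq-prior}
\sum_n(n+\ha)m_n\le N^2b_* .
\end{equation}

%%%%%%%%%%%%%%%%%%%
\section{The stable reconstruction}\label{sec-stab}
Our tool is a logarithmic potential that takes different constant values on two intervals. Potentials on two intervals are classical in filter design and in the approximation of the sign function \cite{SS,EY}. Elliptic integrals like \eqref{eq-gamma} also occur in the eigenvalue asymptotics of \cite{Sle}.

Let $0<A<c\le B<1$, and put
\[
E=[0,A]\cup[B,1],\qquad W(z)=z(z-A)(z-B)(z-1).
\]
Take the branch of $\sqrt W$ on $\mbc\setminus E$ that behaves like $z^2$ at infinity. It is negative on $(A,B)$. Cauchy's formula gives
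\[
\frac{z-c}{\sqrt{W(z)}}=\int_E\frac{d\mu(y)}{z-y},\qquad d\mu(y)=\frac{|y-c|}{\pi\sqrt{|W(y)|}}\,dy,
\]
and letting $z\to\infty$ shows that $\mu$ is a probability measure. On the closed upper half plane define
\[
\Psi(z)=\int_A^z\frac{\zeta-c}{\sqrt{W(\zeta)}}\,d\zeta,\qquad U=U_c=\re\Psi .
\]
Up to a constant, $U(z)=\int\log|z-y|\,d\mu(y)$. Thus $U$ extends to a continuous subharmonic function on $\mbc$, harmonic off $E$, and equal to $\log|z|+O(1)$ at infinity. On $[0,1]$ we have
\begin{equation}\label{eq-U}
\begin{gathered}
U=0\ \text{ on }[0,A],\qquad U=\Gamma(A,B)-(B-c)I\ \text{ on }[B,1],\\
U(x)=\Psi(x)=\int_A^x\frac{c-y}{\sqrt{|W(y)|}}\,dy\ \text{ on }[A,B],
\end{gathered}
\end{equation}
where
\[
\Gamma(A,B)=\int_A^B\frac{B-y}{\sqrt{|W(y)|}}\,dy,\qquad I=\int_A^B\frac{dy}{\sqrt{|W(y)|}} .
\]
Note that $\Gamma(\sin^2\delta,\sin^2\beta)=2\gamma$.

The key point is that a polynomial of degree $\ell$ can increase $\Gamma$ by a factor of at most $\ell$. As $B\to A$, this becomes the Bernstein--Szeg\H{o} inequality.

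\begin{lemma}\label{lem-contr}
Let $P$ be a real polynomial of degree at most $\ell$, increasing on $[0,1]$, with $P(0)=0$ and $P(1)=1$. For $0<A<B<1$,
\[
\sqrt{P(B)}\,\log\frac{P(B)}{P(A)}\ \le\ \Gamma(P(A),P(B))\ \le\ \ell\,\Gamma(A,B).
\]
\end{lemma}
\begin{proof}
We start with the second inequality. Let $\widetilde U$ be the potential built from the endpoints $P(A),P(B)$ with $c=P(B)$. The function $u=\widetilde U\circ P-\ell U_B$ is continuous on $\mbc$, bounded above, and subharmonic off $E$. It equals $0$ on $[0,A]$, and on $[B,1]$ it equals
\[
\Delta:=\Gamma(P(A),P(B))-\ell\,\Gamma(A,B).
\]
Fix any $c\in(A,B)$ and put $\omega=(U_B-U_c)/((B-c)I)$. This function is bounded, harmonic off $E$, and equal to $0$ on $[0,A]$ and to $1$ on $[B,1]$. The maximum principle gives $u\le\Delta\omega$.

Now let $x\uparrow B$. By \eqref{eq-U}, $u(x)=\Delta+O((B-x)^{3/2})$, while $1-\omega(x)=I^{-1}\int_x^B|W|^{-1/2}$ is comparable to $(B-x)^{1/2}$. Thus $\Delta(1-\omega(x))\le O((B-x)^{3/2})$, which forces $\Delta\le0$.

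For the first inequality we show $\Gamma(A,B)\ge\sqrt B\log(B/A)$ for all $A<B$. Drop the factor $(1-y)^{-1/2}$ from the integrand, and substitute $y=B(1-k^2\sin^2\varphi)$ with $k^2=1-A/B$. This gives $\Gamma(A,B)\ge2\sqrt B\,(\mathbf K(k)-\mathbf E(k))$, where $\mathbf K$ and $\mathbf E$ are the complete elliptic integrals. Since $(\mathbf K-\mathbf E)'=k\mathbf E/(1-k^2)$ and $\mathbf E\ge1$, we get $2(\mathbf K-\mathbf E)\ge-\log(1-k^2)=\log(B/A)$.
\end{proof}

From now on $A=\sin^2\delta$ and $B=\sin^2\beta$. When $\beta=\pi/2$ we take $c=B=1$. In that case $\Psi'(z)=1/\sqrt{z(z-A)}$, $\mu([0,A])=1$, and $\Psi(x)=\operatorname{arccosh}(2x/A-1)$ increases from $0$ to $2\gamma$ on $[A,1]$. The next identity uses $e^{-\ell\Psi}$ as a quenching function in the manner of Carleman, and covers this case too.

\begin{lemma}\label{lem-orth}
Let $T$ be a real polynomial, and let $\ell>\deg T$ be a positive integer such that $\ell\mu([0,A])$ is an integer. Then
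\[
\int_0^{\pi/2}T(\sin^2\theta)\,\re e^{-\ell\Psi(\sin^2\theta)}\,d\theta=0 .
\]
\end{lemma}
\begin{proof}
We have $\im\Psi=\pi\mu([0,A])$ on $(-\infty,0]$ and $\im\Psi=\pi\mu([0,A])-\pi$ on $[1,\infty)$. So the function $T(z)e^{-\ell\Psi(z)}/(\sqrt z\sqrt{z-1})$ is real on $\mbr\setminus[0,1]$. It is holomorphic in the upper half plane, has integrable singularities at $0$ and $1$, and is $O(|z|^{-2})$ at infinity. Its integral over $\mbr$ therefore vanishes. Take the imaginary part and substitute $x=\sin^2\theta$.
\end{proof}

We can now remove the restriction on $\eps$ from \cite[Theorem 3.2]{WZ}.

\begin{theorem}\label{thm-main}
Let $N\ge0$, $0<\eps\le\pi/2-\delta$ and $f\in\mcd_{N,\eps}$. If $\delta+\eps<\pi/2$, then
\begin{equation}\label{eq-main}
\|\chi_{\delta+\eps}(D)f\|_{H^{-1/2}}^2\le\Big(1+\frac{e^{2\gamma N^2}-1}{\cos(\delta+\eps)}\Big)\|R_\delta f\|_{L^2}^2 .
\end{equation}
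In all cases,
\begin{equation}\label{eq-main2}
\|f\|_{H^{-1/2}}\le\big(\cot\tfrac\delta2\big)^{N^2+1/2}\,\|R_\delta f\|_{L^2}.
\end{equation}
\end{theorem}
\begin{proof}
Let $T\ne0$ have degree at most $n$ and be nonnegative on $[0,1]$, with masses $a,b,m$. Suppose first that $\beta<\pi/2$. The polynomial $p(s)=\int_0^sT(r^2)\,dr$ is odd. Its values $\tilde a,\tilde b,\tilde m$ at $\sin\delta,\sin\beta,1$ are the masses of $T$ for the measure $\cos\theta\,d\theta$. Since the cosine decreases,
\[
\tilde a\le a,\quad \tilde b-\tilde a\ge(b-a)\cos\beta,\quad \tilde b\ge b\cos\beta,\quad \tilde m-\tilde b\le(m-b)\cos\beta .
\]
Hence $\tilde b/\tilde m\ge b/m$ and $\log(\tilde b/\tilde a)\ge\phi(a/b)\ge0$, where
\[
\phi(r)=\log\big(1+(r^{-1}-1)\cos\beta\big),\qquad0<r\le1 .
\]
Define $P$ by $P(s^2)=p(s)^2/p(1)^2$. It has degree at most $2n+1$, so Lemma \ref{lem-contr} gives $\tilde b\log(\tilde b/\tilde a)\le(2n+1)\gamma\tilde m$. Therefore
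\[
b\,\phi(a/b)\le2\gamma(n+\ha)\,m .
\]
The function $\phi$ is convex, because $\phi''(r)=r^{-2}-\big(r+\frac{\cos\beta}{1-\cos\beta}\big)^{-2}$. We apply the last inequality to each nonzero $T_n$. By Jensen's inequality and \eqref{eq-prior},
\[
\phi\Big(\frac{a_*}{b_*}\Big)\le\sum_n\frac{b_n}{b_*}\,\phi\Big(\frac{a_n}{b_n}\Big)\le\frac{2\gamma}{b_*}\sum_n(n+\ha)m_n\le2\gamma N^2 .
\]
Solving for $b_*/a_*$ proves \eqref{eq-main}.

For \eqref{eq-main2} we may take $\beta=\pi/2$, since $\mcd_{N,\eps}$ increases with $\eps$. Put $Z=e^{-(n+1)\Psi}$ and $z_0=e^{-2(n+1)\gamma}$. Then $|Z|=1$ on $[0,A]$ and $z_0\le Z\le1$ on $[A,1]$. Lemma \ref{lem-orth} applies to every positive power of $Z$. So for $0<r<1$,
\[
m=\int_0^{\pi/2}\Big(T\,\re\frac{1+rZ}{1-rZ}\Big)(\sin^2\theta)\,d\theta\ \ge\ \frac{1+rz_0}{1-rz_0}\,(m-a).
\]
Letting $r\to1$ gives
\begin{equation}\label{eq-cheb}
a\ge\frac{2z_0}{1+z_0}\,m\ge e^{-2(n+1)\gamma}m .
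\end{equation}
Here $b_*=m_*$, so Jensen's inequality and \eqref{eq-prior} give $a_*\ge e^{-2\gamma(N^2+1/2)}m_*$. This is \eqref{eq-main2}.
\end{proof}

By \eqref{eq-main}, the constant $2$ is valid whenever $2\gamma N^2\le\log(1+3\cos\beta)$. For example, take $\delta=\pi/4$, for which $\gamma\le\frac\pi4\tan2\eps$, and $N=10$. Then $\eps=3.5\cdot10^{-3}$ is admissible, whereas the argument of \cite{WZ} needs $\eps<1.3\cdot10^{-7}$.

%%%%%%%%%%%%%%%%%%%
\section{The optimal constant}\label{sec-opt}
Fix $\eps_0\in(0,\pi/2-\delta)$. The constants implied by $O$, $\lesssim$ and $\asymp$ depend only on $\delta$ and $\eps_0$. For $0<\eps\le\eps_0$ we have
\[
B-A\asymp\gamma\asymp\eps,\qquad 1-B\asymp I\asymp1 .
\]
We write $c=B-h$ with $h>0$, and $\eta=U(c)-U(B)$. By \eqref{eq-U}, the maximum of $U$ on $[A,B]$ is at $c$. For $h\le(B-A)/4$,
\begin{equation}\label{eq-eta}
U(c)=2\gamma-hI+\eta,\qquad
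\eta=\int_c^B\frac{y-c}{\sqrt{|W(y)|}}\,dy=\frac{4h^{3/2}\,(1+O(h/\eps))}{3\sqrt{B(1-B)(B-A)}} .
\end{equation}

%========================%
\subsection{The test functions}
We first turn polynomials into images.

\begin{lemma}\label{lem-lift}
Let $\beta\le\pi/2$ and $n=2k\ge2$. Let $q\ne0$ be a real polynomial of degree at most $k$, and let $a,b,m$ be the masses of $q^2$. If $(1+j_n^2)^{1/2}\,m\le N^2b$, then $\La(N,\eps)^2\gtrsim b/a$.
\end{lemma}
\begin{proof}
Define $f\in L^2(\mbr^2)$ by
\[
\hat f(\xi)=q\big(\xi_2^2/|\xi|^2\big)\,\rho(|\xi|),\qquad\rho(\tau)=\frac{J_n(\tau)}{j_n^2-\tau^2}.
\]
The function $|\xi|^nq(\xi_2^2/|\xi|^2)$ is a polynomial, and $\tau^{-n}\rho(\tau)$ is even, entire and $O(e^{|\im\tau|})$. By the Paley--Wiener theorem, $f\in L^2(\mcb)$.

By Lommel's integral, $\rho(\tau)$ is a constant multiple of $\int_0^1J_n(j_nr)J_n(\tau r)\,r\,dr$. Thus $\rho(\tau)e^{in\theta}$ is the Fourier transform of a Dirichlet eigenfunction of $\mcb$ with eigenvalue $j_n^2$, extended by zero. It follows that $\tau^2$ has mean $j_n^2$ for the probability measure proportional to $\rho(\tau)^2\tau\,d\tau$ on $(0,\infty)$. Jensen's inequality gives
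\[
\|\chi_\beta(D)f\|_{H^{-1/2}}^2\ge(1+j_n^2)^{-1/2}\,\frac bm\,\|f\|_{L^2}^2,
\]
so $f\in\mcd_{N,\eps}$. Since $\hat f$ vanishes to order $n$ at the origin, $Q_0=\dots=Q_{n-1}=0$. By \eqref{eq-slice} and \eqref{eq-mom},
\[
\|R_\delta f\|_{L^2}^2=\frac am\,\|R_{\pi/2}f\|_{L^2}^2\le\frac{a}{nm}\,\|f\|_{L^2}^2 .
\]
Divide the two estimates and use $j_n\lesssim n$.
\end{proof}

Next we construct a polynomial whose mass lies almost entirely between the angles $\delta$ and $\beta$. Placing zeros at the quantiles of a measure is a standard device, see \cite{Tot}. We delete a fixed number of these zeros to obtain estimates that are uniform in $\eps$.

\begin{lemma}\label{lem-peak}
There is $H_0\ge2$, depending only on $\delta$ and $\eps_0$, with the following property. Let $\eps\le\eps_0$ and $0<h\le\min\{(B-A)/4,\,1-B\}$. Let $k$ be an integer with $H:=kh^{3/2}\eps^{-1/2}\ge H_0$. Then there is a real polynomial $q\ne0$ of degree at most $k$ such that the masses of $q^2$ satisfy
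\[
a\lesssim H^{149}e^{-2kU(c)}\,b,\qquad m-b\lesssim H^{149}e^{-2k\eta}\,b .
\]
\end{lemma}
\begin{proof}
Let $F(y)=k\mu((-\infty,y])$. For $j=1,\dots,k$ let $y_j\in E$ be the first point with $F(y_j)=j$, and put $q_0(z)=\prod_j(z-y_j)$. The function $\sigma=\lfloor F\rfloor-F$ takes values in $[-1,0]$, vanishes off $[0,1]$, and equals a constant $\sigma_0$ on $(A,B)$. For $\im z>0$, integration by parts gives
\[
\Phi(z):=\log|q_0(z)|-kU(z)=\text{const}+\re\int\frac{\sigma(y)}{z-y}\,dy .
\]
Since $\int_\mbr(z-y)^{-2}dy=0$,
\begin{equation}\label{eq-grad}
|\nabla\Phi(z)|=\Big|\int_\mbr\frac{\sigma(y)-\sigma_0}{(z-y)^2}\,dy\Big|\le\frac4{\dist(z,\mbr\setminus(A,B))}.
\end{equation}

Let $x\in E$ and $x'\in X:=[c-h/H,\,c]$. Put
\[
w=|x-c|/h\ge1,\qquad r=h(Hw)^{-2},\qquad z=x+ir .
\]
Join $x'$ to $z$ by going up to height $hw$, then horizontally, then down. Integrating \eqref{eq-grad} along the three segments gives
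\begin{equation}\label{eq-Phi}
|\Phi(z)-\Phi(x')|\le(4+4\log w)+6+4\log(H^2w^3)\le24\log(Hw).
\end{equation}
We also have $|W(\zeta)|\gtrsim\eps\,\dist(\zeta,\{0,A,B,1\})$ for all $\zeta\in\mbc$. Integrating $\Psi'$ from $x$ to $z$ and from $x'$ to $c$, we find
\begin{equation}\label{eq-osc}
k|U(z)-U(x)|\lesssim khw\sqrt{r/\eps}=1,\qquad
k|U(c)-U(x')|\lesssim\frac{k(h/H)^2}{\sqrt{\eps h}}\le1 .
\end{equation}

On $[B,B+h]$ the density of $\mu$ is $\gtrsim h(\eps(y-B))^{-1/2}$, so $k\mu([B,B+h])\gtrsim H$. If $H_0$ is large, this interval contains at least $25$ zeros of $q_0$. Let $q$ be $q_0$ with $25$ of these zeros removed. Each removed zero satisfies $|x'-y_j|\le3h$. It also satisfies $|z-y_j|\ge hw/2$ if $w\ge4$, and $|z-y_j|\ge r\ge hw/(64H^2)$ if $w<4$. In both cases $|x'-y_j|/|z-y_j|\lesssim H^2/w$.

All zeros of $q$ are real, so $|q(x)|\le|q(z)|$. Together with \eqref{eq-Phi} and \eqref{eq-osc}, this yields
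\[
|q(x)|\lesssim H^{74}\,w^{-1}\,e^{k(U(x)-U(c))}\min_X|q|,\qquad x\in E .
\]
Square this bound and integrate over each component of $E$ against $d\theta=dx/(2\sqrt{x(1-x)})$. The lemma follows, because $\int_Ew^{-2}d\theta\lesssim h$ and $b\ge(h/H)\min_Xq^2$.
\end{proof}

%========================%
\subsection{The asymptotics}
The coefficient of the second term is
\[
\kappa=\Big(\frac{\sin^22\beta\,(\sin^2\beta-\sin^2\delta)}{16}\Big)^{1/3}
\int_\delta^\beta\frac{d\theta}{\sqrt{(\sin^2\beta-\sin^2\theta)(\sin^2\theta-\sin^2\delta)}} .
\]
Equivalently, $\kappa=\frac I2\big(\frac14B(1-B)(B-A)\big)^{1/3}$. As $\eps\to0$ we have $\kappa\sim\frac\pi2(\eps/2)^{1/3}$.

\begin{theorem}\label{thm-asym}
As $\eps N^2\to\infty$, uniformly in $0<\eps\le\eps_0$,
\[
\log\La(N,\eps)=\gamma N^2-(1+o(1))\,\kappa\,N^{2/3}\big(\log(\eps N^2)\big)^{2/3}.
\]
\end{theorem}
\begin{proof}
Put $M=N^2$ and $t=\eps M$. All $o(1)$ terms refer to $t\to\infty$ and are uniform in $\eps$. Set
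\[
h_0=\Big(\frac{B(1-B)(B-A)}4\Big)^{1/3}\Big(\frac{\log t}M\Big)^{2/3},\qquad
S=\ha IMh_0=\kappa M^{1/3}(\log t)^{2/3}.
\]
Then $\gamma M\asymp t$, $S\asymp t^{1/3}(\log t)^{2/3}$ and $h_0/\eps\to0$. Suppose that $\lambda\in[\ha,2]$ is fixed, $h=(\lambda+o(1))h_0$ and $\ell=M(1+O(t^{-2/3}))$. Then \eqref{eq-eta} gives
\begin{equation}\label{eq-par}
\ell\eta=\big(\tfrac23\lambda^{3/2}+o(1)\big)\log t,\qquad \ell U(c)=2\gamma M-(2\lambda+o(1))S .
\end{equation}

\emph{The lower bound.} Fix $\lambda\in(1,2]$ and take $h=\lambda h_0$. Let $n=2k$ be the largest even integer with $(1+j_n^2)^{1/2}\le M(1-t^{-2/3})$. By \eqref{eq-bessel} and $M\ge t/\eps_0$, we have $n=M(1+O(t^{-2/3}))$. For large $t$, Lemma \ref{lem-peak} applies with $H\asymp\log t$. By \eqref{eq-par} with $\ell=n$, its polynomial satisfies
\[
m\le(1+t^{-2/3})\,b,\qquad\log(b/a)\ge2\gamma M-(2\lambda+o(1))S .
\]
Lemma \ref{lem-lift} gives $\log\La\ge\gamma M-(\lambda+o(1))S$. Now let $\lambda\downarrow1$.

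\emph{The upper bound.} Let $f\ne0$ satisfy \eqref{eq-prior}, and put $M'=M(1+1/t)$. The indices with $(n+\ha)m_n>M'b_n$ contribute at most $tb_*/(1+t)$ to $b_*$. The other indices contribute at least $b_*/(1+t)$. So there is an $n$ with $T_n\ne0$ and
\begin{equation}\label{eq-pig}
(n+\ha)m_n\le M'b_n,\qquad b_*/a_*\le(1+t)\,b_n/a_n .
\end{equation}
Let $T=T_n/m_n$, with masses $a,b,1$, so that $n+\ha\le M'b$. Fix $\lambda\in[\ha,1)$. We claim that
\begin{equation}\label{eq-claim}
\log(b/a)\le2\gamma M-(2\lambda+o(1))S .
\end{equation}
Since $\log(1+t)=o(S)$, the theorem follows from \eqref{eq-pig} and \eqref{eq-claim} by letting $\lambda\uparrow1$. To prove the claim we may assume $a\le b/t$. There are two cases.

Suppose first that $1-b\ge t^{-2/3}\log t$. Fix an integer $k\geq 0$, depending only on $\delta$, such that $\varpi(\theta)=\sin\theta\cos^{2k+1}\theta$ decreases on $[\delta,\pi/2]$. Let $P(x)$ be the multiple of $\int_0^xT(y)(1-y)^kdy$ with $P(1)=1$. Under $y=\sin^2\theta$ we have $(1-y)^kdy=2\varpi\,d\theta$. Hence
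\[
\frac{P(B)}{P(A)}\ge\varpi(\beta)\,\frac{b-a}a\gtrsim\frac ba,\qquad\frac{1-P(B)}{P(B)}\le\frac{1-b}{b-a}.
\]
The second inequality implies $P(B)\ge b-a\ge b(1-1/t)$. By Lemma \ref{lem-contr},
\[
\log\frac ba\le\frac{2\gamma(n+k+1)}{\sqrt{b(1-1/t)}}+O(1)\le2\gamma M\sqrt b+O\big(1+\eps b^{-1/2}\big).
\]
If $b\ge1/4$, the right side is at most $2\gamma M-\gamma Mt^{-2/3}\log t+O(1)$. If $b<1/4$, it is at most $\gamma M+O(\sqrt t)$, because $b\ge1/(2M')$. For large $t$ both bounds are less than $2\gamma M-2S$.

Suppose now that $1-b<t^{-2/3}\log t$. Take $\ell=\lceil M'\rceil>n$. The mass $\mu([0,A])$ is an affine function of $c$, with slope
\[
\frac1\pi\int_0^A\frac{dy}{\sqrt{|W(y)|}}\ge\frac1\pi\int_0^A\frac{dy}{\sqrt{y(A-y)}}=1 .
\]
So we can choose $h\in[\lambda h_0,\lambda h_0+1/\ell]$ for which $\ell\mu([0,A])$ is an integer. Since $\ell h_0\asymp S\to\infty$, \eqref{eq-par} holds. By \eqref{eq-U}, the function $\re e^{-\ell\Psi}$ is at least $-1$ on $[0,A]$, at least $e^{-\ell U(c)}$ on $[A,B]$, and at least $-e^{-\ell U(B)}$ on $[B,1]$. Lemma \ref{lem-orth} therefore gives
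\[
b-a\le e^{\ell U(c)}a+e^{\ell\eta}(1-b).
\]
The left side tends to $1$. The last term tends to $0$ by \eqref{eq-par}, because $\lambda<1$. Thus $b/a\le2e^{\ell U(c)}$ for large $t$, which proves \eqref{eq-claim}.
\end{proof}

\begin{corollary}\label{cor-angle}
Fix $K>1$, and let $\eps_K(N)$ be the supremum of all $\eps$ with $\La(N,\eps)\le K$. There are $C_1,C_2>0$, depending only on $\delta$ and $K$, such that
\[
C_1N^{-2}\le\eps_K(N)\le C_2N^{-2}\qquad\text{for all large }N .
\]
\end{corollary}
\begin{proof}
The lower bound follows from \eqref{eq-main} and $\gamma\lesssim\eps$. By the uniformity in Theorem \ref{thm-asym}, there is $C_2$ with $\La(N,C_2N^{-2})>K$ for all large $N$. The upper bound follows because $\La$ is nondecreasing in $\eps$.
\end{proof}

%========================%
\subsection{The whole Fourier plane}
The logarithm in Theorem \ref{thm-asym} comes from keeping the mass of $\hat f$ inside $\mck_\beta$. When $\beta=\pi/2$ this constraint disappears, and the second term is governed by the Bessel zeros \eqref{eq-bessel}.

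\begin{theorem}\label{thm-full}
For $\eps=\pi/2-\delta$, as $N\to\infty$,
\[
\log\La(N,\eps)=\big(N^2-c_0N^{2/3}\big)\log\cot\tfrac\delta2+O(\log N).
\]
\end{theorem}
\begin{proof}
Put $M=N^2$. For the lower bound, let $n=2k$ be the largest even integer with $(1+j_n^2)^{1/2}\le M$. By \eqref{eq-bessel}, $n=M-c_0M^{1/3}+O(1)$. Let $q$ be the Chebyshev polynomial of degree $k$ in the variable $2x/A-1$. Then $|q|\le1$ on $[0,A]$ and $q=\cosh(k\Psi)$ on $[A,1]$. So $a\le\delta$, and integration over $\pi/2-1/n\le\theta\le\pi/2$ gives $b=m\gtrsim e^{2n\gamma}/n$. Lemma \ref{lem-lift} yields $\log\La\ge n\gamma-O(\log N)$.

For the upper bound, let $n$ be the least integer with $j_{n-3/2}\ge M+1$. Again $n=M-c_0M^{1/3}+O(1)$. Normalize $f\in\mcd_{N,\eps}$ by $m_*=1$, so that $\|f\|_{L^2}^2\le M$. We show that $s=\sum_{k<n}m_k$ cannot be very small.

For $k<n$, let $k'\in\{n,n+1\}$ have the parity of $k$, and put
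\[
\psi_k=L_k-\frac{L_k(1)}{L_{k'}(1)}\,L_{k'}\quad\text{on }[-1,1],
\]
extended by zero. This function vanishes at $\pm1$, and Markov's inequality gives $\|\psi_k\|_{H^1(\mbr)}\lesssim n^{5/2}$. Hence $r^\theta=\sum_{k<n}Q_k(\theta)\psi_k$ satisfies $\int_{-\pi/2}^{\pi/2}\|r^\theta\|_{H^1}^2d\theta\lesssim n^6s$. The first $n$ Legendre coefficients of $g^\theta-r^\theta$ vanish, so Lemma \ref{lem-leg}(2) applies to it for almost every $\theta$. Integrating in $\theta$ and using the identity in \eqref{eq-mom} with the triangle inequality, we obtain
\[
\sqrt{M+1}\,\big(1-Cn^3\sqrt s\big)\le\sqrt M+Cn^3\sqrt s
\]
with an absolute constant $C$. Thus $s\gtrsim M^{-8}$. By \eqref{eq-cheb}, $a_*\ge e^{-2n\gamma}s$, and so $\log\La\le n\gamma+O(\log N)$.
\end{proof}

%========================%
\subsection{Further discussions}
The class $\mcd_{N,\eps}$ is not closed under differences in general, so in a reconstruction problem \eqref{eq-best} must be applied to the error. Let $f^*\in L^2(\mcb)$ be the true image and $\tilde f\in L^2(\mcb)$ any reconstruction, for instance the output of a network. The error $u=\tilde f-f^*$ either belongs to $\mcd_{N,\eps}$ or violates its defining inequality. Therefore, for every $N>0$,
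\[
\|\chi_{\delta+\eps}(D)u\|_{H^{-1/2}}\le\max\big\{\La(N,\eps)\,\|R_\delta u\|_{L^2},\ N^{-1}\|u\|_{L^2}\big\}.
\]
With Theorem \ref{thm-main}, this is an explicit error bound in terms of the data residual and an $L^2$ bound on the images. Theorems \ref{thm-asym} and \ref{thm-full} show that the exponential factor in it is unavoidable.

%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{sec-con}
On the classes $\mcd_{N,\eps}$, limited angle data control every larger cone with an explicit constant. The best constant stays bounded for $\eps=O(N^{-2})$. Beyond that scale its logarithm grows like $\gamma N^2$, and we have identified the next term as well. Its exact limiting value when $\eps N^2$ is held fixed remains open.

\end{document}
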